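\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm,cite}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}

\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\bx{\bm x}\def\by{\bm y}\def\bz{\bm z}\def\bu{\bm u}\def\bv{\bm v}
\def\bh{\bm h}\def\bg{\bm g}\def\be{\bm e}\def\ba{\bm a}\def\bd{\bm d}
\def\bff{\bm f}\def\bA{\bm A}\def\bB{\bm B}\def\bC{\bm C}\def\bP{\bm P}\def\bG{\bm G}
\def\xs{\bx^\star}
\def\xh{\widehat{\bx}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{\bf\Large Sparse Estimation with Colinear Triples of Variables:\\ the Limits of Ordered Weighted $\ell_1$ and Other Convex Regularizers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Figueiredo and Nowak showed that {\it ordered weighted} $\ell_1$ (OWL) regularization gives equal coefficients to identical variables, and that it estimates a $p$-dimensional signal supported on $s$ clusters of such variables from $O(s\log p)$ Gaussian measurements, however large the clusters are. This paper shows that these guarantees stop at pairwise colinearity. We also allow clusters made of copies of three variables that sum to zero. Any convex regularizer whose solutions inherit this relation needs order $p$ measurements to estimate even a $1$-sparse signal from independent variables. For approximate estimation we find the optimal rate: with $n$ noiseless measurements, the smallest worst-case relative error of a convex regularizer is of order $\log(p/n)/\log p$. Accuracy $\eta$ therefore costs $p^{1-\Theta(\eta)}$ measurements, even with a bounded number of active clusters, although OWL followed by one projection recovers the same signals exactly from $O(s\log p)$ measurements. For symmetric regularizers, a nearly linear lower bound persists under data-driven tuning, for every loss, and for every minimal linear relation among three or more variables, exact or approximate.
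\end{abstract}

\section{Introduction}
\subsection{Definitions, Problem Formulation, and Preview of Main Results}
The OWL norm with weights $w_1\ge\dots\ge w_p\ge0$, $w_1>0$, is
\[
\Omega_{\bm w}(\bx)=\sum_{i=1}^p w_i\,|x|_{[i]},
\]
where $|x|_{[1]}\ge\dots\ge|x|_{[p]}$ are the sorted magnitudes of $\bx\in\R^p$. Figueiredo and Nowak \cite{FN14} analyzed it for designs $\bA=\bB\bC$, where $\bB$ is an $n\times q$ matrix with i.i.d.\ ${\cal N}(0,1)$ entries and $\bC$ is a fixed $q\times p$ matrix. Their Theorem~1.1 concerns matrices $\bC$ that replicate columns of $\bB$, and it has two parts. First, if the weights are strictly decreasing, then $\ba_i=\pm\ba_j$ implies $\widehat x_i=\pm\widehat x_j$: the estimate inherits the linear relations among the columns. Second, this comes for free, since $O(s\log p)$ measurements still suffice to estimate a signal that involves $s$ clusters. We ask whether OWL, or any other convex regularizer, can do the same for the next simplest relation, $\ba_i+\ba_j+\ba_k=0$. This relation holds, for instance, among the pairwise differences of three measured quantities.

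Suppose that the columns of $\bC$ have unit norm and are partitioned into {\it clusters}, with columns in different clusters orthogonal. We call $\bC$ a {\it triple design} if each cluster is of one of two kinds:
\begin{description}
\item[rank one:] all its columns are equal up to sign;
\item[rank two:] there are unit vectors with $\bff_1+\bff_2+\bff_3=\bm 0$ such that each column equals one of them up to sign, and all three occur.
\end{description}
If every cluster has rank one, we call $\bC$ a {\it pair design}; this is the model of \cite[Theorem 1.1]{FN14}. The value of $q$ plays no role, since zero rows can be appended to $\bC$.

Let $L(\bC)=(\ker\bC)^\perp$ be the row space of $\bC$, which consists of the vectors that obey every linear relation among the columns. A signal $\xs\ne\bm 0$ is {\it $s$-admissible} if it belongs to $L(\bC)$ and is supported on at most $s$ clusters. For pair designs, $\xs\in L(\bC)$ is exactly the identifiability assumption of \cite{FN14}. In general, it selects the coefficient vector of least Euclidean norm. This vector is also the limit of the population regression coefficients when the variables are recorded with i.i.d.\ errors of vanishing variance.

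By a {\it convex regularizer} we mean any convex function $\Omega:\R^p\to\R$ whose only minimizer is the origin. It need not be a norm, separable, or symmetric, and it may depend on $n$, $p$, and $s$. Given $\by=\bA\xs$, we consider
\begin{equation}\label{prog}
\min_{\bx\in\R^p}\ \Omega(\bx)\quad\mbox{subject to}\quad\bA\bx=\by,
\end{equation}
the noiseless case of both constrained programs in \cite{FN14}. The worst-case relative error of $\Omega$ is
\[
\err(\Omega)=\sup_{\bC,\,\xs}\ \E\,\min_{\xh}\frac{\|\xh-\xs\|_2}{\|\xs\|_2}.
\]
The supremum is over triple designs and $s$-admissible signals. The minimum is over the solutions of \eqref{prog}, so ties are resolved in favor of the regularizer.

\begin{theorem}\label{preview}
There is an absolute constant $\kappa$ such that the following hold for $p\ge\kappa$.
\begin{description}
\item[(i)] Let $\Omega$ be a convex regularizer that inherits the relations of triple designs: for every triple design $\bC$ and every $\xs\in L(\bC)$, it attains its minimum over $\xs+\ker\bC$ at $\xs$. Let $n\le p/\kappa$. Then, for $\bC=\bm I$ and $\xs=\be_1$, with probability at least $1-3e^{-n/2}$, every solution of \eqref{prog} has $\|\xh-\xs\|_2\ge1/2$.
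\item[(ii)] Write $n=p^{1-\beta}$, that is, $\beta=\log(p/n)/\log p$. If $\kappa s\log p\le n\le p/\log p$ and $\kappa/\beta^2\le s\le p^{1/4}$, then
\begin{equation}\label{rate}
\frac1\kappa\,\frac{\log(p/n)}{\log p}\ \le\ \inf_\Omega\ \err(\Omega)\ \le\ \kappa\,\frac{\log(p/n)}{\log p},
\end{equation}
where the infimum is over all convex regularizers.
\end{description}
\end{theorem}

Part (i) and the lower bound in (ii) are proved in Section~\ref{sec:lower}, and the upper bound in Section~\ref{sec:upper}. Part (i) says that the two halves of \cite[Theorem 1.1]{FN14} cannot both be extended to triples. Part (ii) gives the cost of an approximate extension. For a small fixed $\eta$, and with only $O(\eta^{-2})$ active clusters, the best convex regularizer reaches relative error $\eta$ at
\[
n\ =\ p^{1-\Theta(\eta)} .
\]
For comparison, Theorem~\ref{thm:owl} shows that $O(s\log p)$ measurements suffice for OWL to recover $\xs$ exactly on pair designs. On triple designs, the same number suffices for OWL followed by a projection that can be computed from $\bA$. The obstruction is thus neither statistical nor computational; it comes from asking one convex penalty both to select and to group.

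Our last result, Theorem~\ref{thm:tuned}, shows that a symmetric regularizer cannot escape by being tuned to the data. It also shows that the phenomenon does not depend on the particular relation or on a singular covariance matrix.

\subsection{Related Work}
Zou and Hastie \cite{ZH} introduced the grouping effect as a requirement on sparse estimators. Exact ties between correlated variables were established for OSCAR by Bondell and Reich \cite{BR}, and for OWL by Figueiredo and Nowak \cite{FN14,FN16}. The same norm is known as SLOPE \cite{slope}. The patterns it can produce were later characterized by Schneider and Tardivel \cite{ST}, and the conditions for recovering them by Bogdan {\it et al} \cite{pattern}. These patterns consist of zeros and pairwise equalities of magnitudes. Higher-order dependence has been treated by methods that adapt to the design, such as the cluster-LASSO of B\"uhlmann {\it et al} \cite{BRGZ} and the trace LASSO of Grave {\it et al} \cite{trace}. Our results give a reason for such adaptation.

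Several lower bounds are known for families of regularizers. Zhang {\it et al} \cite{ZWJ} proved slow prediction rates for coordinate-separable penalties. Kelner {\it et al} \cite{KKMR} showed that preconditioned LASSO can need a linear number of samples on ill-conditioned designs; see also \cite{latents}. Bellec \cite{Bellec} bounded the prediction error of general convex estimators from below. Celentano and Montanari \cite{CM} found barriers for convex penalties under i.i.d.\ Gaussian designs with $n$ proportional to $p$, and Tan {\it et al} \cite{TYR} studied right-rotationally invariant designs. On triple designs, prediction is easy, and OWL already recovers $\bC\xs$ exactly, so these results do not address our question. As far as we know, neither a sample complexity lower bound for grouping beyond pairs nor the rate \eqref{rate} has appeared before.

The closest work in method is on the representer theorem. Argyriou {\it et al} \cite{AMP} and Dinuzzo and Sch\"olkopf \cite{DS} showed that a regularizer inheriting {\it all} linear relations must be a function of the Euclidean norm. Related rigidity results are known for contractive projections in function spaces \cite{Ran}. From \cite{DS} we borrow the idea of turning a vector through many small angles while losing little length. Their argument uses a continuum of exact projections. Here only finitely many subspaces are available, and each projection may have an adversarial error. We compensate with a spectral gap for a conditional expectation operator. Its diagonalization by polynomials is classical, and operators of this kind are used similarly in the study of Kac's walk \cite{CCL,Caputo}. The upper bounds use the standard Gaussian width method \cite{Gordon,CRPW}.

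\subsection*{Notation}
Vectors and matrices are written in bold, $\ba_i$ is the $i$-th column of $\bA$, and $\be_1$ is the first standard basis vector. For an index set $S$, the vector $\bx_S$ agrees with $\bx$ on $S$ and vanishes elsewhere. The orthogonal projection onto a subspace $L$ is $\bP_L$. A Gaussian vector or matrix is {\it standard} if its entries are i.i.d.\ ${\cal N}(0,1)$. Logarithms are natural. The absolute constants are large, and we have not tried to optimize them.

\section{A Lower Bound for All Convex Regularizers}\label{sec:lower}
\subsection{Introduction}
We call a convex regularizer {\it $(s,\eta)$-grouping} if the following holds for every triple design $\bC$ with at most $s$ clusters in total and every $\xs\in L(\bC)$: some minimizer of $\Omega$ over $\xs+\ker\bC$ lies within distance $\eta\|\xs\|_2$ of $\xs$. Write $L=L(\bC)$ for such a design, and apply the definition to $\xs=\bP_L\bx$. For every $\bx\in\R^p$, we obtain a vector $\bd$ with
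\begin{equation}\label{step}
\Omega(\bP_L\bx+\bd)\le\Omega(\bx),\qquad\bd\perp L,\qquad\|\bd\|_2\le\eta\|\bx\|_2 .
\end{equation}
The sublevel sets of $\Omega$ are therefore nearly invariant under these projections. For pair designs this is harmless, because the projections never increase the $\ell_1$ norm. The next example shows what changes with triples.

\begin{example}
Let $\eta=0$, and let $\bx$ take the values $(1,0,0)$ on three blocks of $N$ coordinates and vanish elsewhere. Projecting onto the relation ``first block $=$ second block $+$ third block'' gives $(\frac23,\frac13,\frac13)$. Projecting next onto the vectors that are constant on all three blocks gives $(\frac49,\frac49,\frac49)$. The support has tripled and the $\ell_1$ norm has grown by a factor $4/3$, while $\Omega$ has not increased. By iteration, $\{\bx:\Omega(\bx)\le\Omega(\be_1)\}$ contains a vector with $\ell_1$ norm of order $p^{\log_3(4/3)}\approx p^{0.26}$.
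\end{example}

Each round in this example loses a constant fraction of the Euclidean norm. Below we spread a vector over order $p$ coordinates and, when $\eta=0$, lose only a constant factor in total.

\subsection{Main Result and Corollaries}
The main result of this section says that a grouping regularizer cannot produce a large coefficient when the variables are independent.

\begin{theorem}\label{thm:lower}
There is an absolute constant $\kappa_0\ge1$ with the following property. Let $\Omega$ be $(s,\eta)$-grouping, with $s\ge600$ and $0\le\eta\le1/1200$. Let $\bA$ be a standard Gaussian $n\times p$ matrix with $n\le p/\kappa_0$. Then, with probability at least $1-2e^{-n/2}$, for every $\by\in\R^n$, every solution of \eqref{prog} satisfies
\begin{equation}\label{deloc}
|\widehat x_1|\ \le\ \kappa_0\;p^{\,\kappa_0(\eta+1/\sqrt s)}\;\frac{\|\by\|_2}{\sqrt p}.
\end{equation}
\end{theorem}

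Both lower bounds in Theorem~\ref{preview} follow by taking $\bC=\bm I$ and $\xs=\be_1$. In that case $\|\by\|_2=\|\ba_1\|_2\le2\sqrt n$ with probability at least $1-e^{-n/2}$.

\begin{proof} (Theorem~\ref{preview} (i))
The regularizer is $(s,0)$-grouping for every $s$. With $s\ge\max\{600,\log^2p\}$, inequality \eqref{deloc} gives $|\widehat x_1|\le2\kappa_0e^{\kappa_0}\sqrt{n/p}$. This is at most $1/2$ if $\kappa$ is large enough.
\end{proof}

\begin{proof} (Theorem~\ref{preview} (ii), lower bound)
Let $\eta=\err(\Omega)$. Since $\beta\le1$, we may assume $\eta\le1/1200$. A triple design with at most $s$ clusters has rank at most $2s\le n$, so $\ker\bA=\ker\bC$ almost surely. Every nonzero vector in its row space is $s$-admissible. Hence $\Omega$ is $(s,\eta)$-grouping.

Now take $\bC=\bm I$ and $\xs=\be_1$. By Markov's inequality, with probability at least $1-2\eta$ some solution has $\widehat x_1\ge1/2$. With positive probability, \eqref{deloc} and $\|\by\|_2\le2\sqrt n$ hold as well. Taking logarithms,
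\[
\frac\beta2\ \le\ \kappa_0\,\eta+\frac{\kappa_0}{\sqrt s}+\frac{\log(4\kappa_0)}{\log p}.
\]
We have $s\ge\kappa/\beta^2$ and $\beta\ge\log\log p/\log p$. For large $\kappa$, each of the last two terms is therefore at most $\beta/8$, and $\eta\ge\beta/(4\kappa_0)$.
\end{proof}

Convexity cannot be dropped. Let $\Omega(\bx)=\|\bx\|_2$ if $\bx$ has at most $3s+1$ distinct magnitudes, and $\Omega(\bx)=\infty$ otherwise. The domain of this function is a finite union of subspaces $V$ of dimension at most $3s+1$, and it contains every $s$-admissible $\xs$. If $n\ge3s+2$, then $\bB$ is almost surely injective on each $\bC(V+\R\xs)$. Every feasible point of the domain then has $\bC\bx=\bC\xs$, so \eqref{prog} returns $\xs$.

\subsection{Proof of Theorem~\ref{thm:lower}}
We first construct vectors, called profiles, with which any vector can be aligned by repeated use of \eqref{step}. We then find a slowly turning sequence of profiles that starts with bounded support and ends with support of order $p$.

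\subsubsection{A Spectral Gap for Additive Triples}
For an integer $K\ge1$, let
\[
{\cal T}_K=\{(i,j,k)\in\mathbb Z^3:\ i+j+k=0,\ \ i,j,k\ge-K\},
\]
and let $(X_1,X_2,X_3)$ be uniform on ${\cal T}_K$. There are $\binom{3K+2}2$ triples. For $-K\le l\le2K$, exactly $2K+1-l$ of them have first entry $l$. Summation gives $\E X_1=0$ and $\E X_1^2=K(K+1)/2$.

\begin{lemma}\label{lem:gap}
If $f:\{-K,\dots,2K\}\to\R$ satisfies $\E\,X_1f(X_1)=0$, then
\[
\E\bigl(f(X_1)+f(X_2)+f(X_3)\bigr)^2\ \ge\ \tfrac32\,\E f(X_1)^2 .
\]
\end{lemma}

\begin{proof}
Let $Y_t=X_t+K$, and regard $f$ as a function of $y\in\{0,\dots,3K\}$. By exchangeability, the operator
\[
(Hf)(y)=\E[f(Y_2)\mid Y_1=y]=\frac1{3K-y+1}\sum_{z=0}^{3K-y}f(z)
\]
is self-adjoint for the inner product $\langle f,f'\rangle=\E f(Y_1)f'(Y_1)$. The sum $\sum_{z=0}^mz^k$ is a polynomial in $m$ with leading term $m^{k+1}/(k+1)$, and it vanishes at $m=-1$. Hence $H$ maps $y^k$ to a polynomial with leading term $(-1)^ky^k/(k+1)$. In the basis $1,y,\dots,y^{3K}$ the operator is triangular, so its eigenvalues are $1,-\frac12,\frac13,-\frac14,\dots$

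The eigenfunction for $-\frac12$ is $y-K$, because $\E[X_2\mid X_1]=-X_1/2$. By assumption $f$ is orthogonal to it, so $\langle f,Hf\rangle\ge-\frac14\langle f,f\rangle$. The left side of the claim equals $3\langle f,f\rangle+6\langle f,Hf\rangle$, which completes the proof.
\end{proof}

\subsubsection{Alignment with a Profile}
Let $K\ge10$ and $M\ge1$ be integers such that $N:=3M\binom{3K+2}2\le p-2$. To form the {\it profile} $\bu^{K,M}\in\R^p$, list the three entries of every triple in ${\cal T}_K$, repeating each triple $M$ times. Then append $p-N$ zeros, and sort the result in non-increasing order. We have
\begin{equation}\label{norms}
\|\bu^{K,M}\|_2^2=NK(K+1)/2,\qquad\|\bu^{K,M}\|_\infty=2K .
\end{equation}

\begin{lemma}\label{lem:align}
Let $\Omega$ be $(s,\eta)$-grouping, with $s\ge6K^2$ and $\eta\le1/100$. Let $\bu$ be obtained from $\bu^{K,M}/\|\bu^{K,M}\|_2$ by changing the signs of any coordinates. Then, for every $\bx\in\R^p$, with $\alpha=\langle\bx,\bu\rangle$, there is a vector $\bh\perp\bu$ such that
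\[
\Omega(\alpha\bu+\bh)\le\Omega(\bx)\qquad\mbox{and}\qquad\|\bh\|_2\le60\,\eta\,|\alpha| .
\]
\end{lemma}

\begin{proof}
The class of triple designs is invariant under sign changes of columns, so we may assume that no sign is changed. Let $I$ be the set of $N$ coordinates that come from the triples, and let $R$ be the set of appended coordinates. We use two designs.

The first has a rank-one cluster of identical columns on each level set of $\bu$ within $I$, and another on $R$. The second has a rank-two cluster for each triple in ${\cal T}_K$, in which the $M$ coordinates holding the $t$-th entry of the triple receive the column $\bff_t$. It also has a rank-one cluster on $R$, whose numbers of positive and negative signs differ by at most one. Each design has at most $\binom{3K+2}2+1\le6K^2$ clusters. Let $L_1,L_2$ be their row spaces and $\bP_1,\bP_2$ the projections. Note that $\bu\in L_1\cap L_2$.

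Let $\bz\in L_1$ be orthogonal to $\bu$. On $I$ we have $z_i=f(u_i^{K,M})$, for a function $f$ as in Lemma~\ref{lem:gap}. On each rank-two cluster, $\bP_2$ subtracts the mean of the three values of $\bz$. Therefore
\[
\|\bz_I\|_2^2-\|\bP_2\bz_I\|_2^2=\frac N9\,\E\bigl(f(X_1)+f(X_2)+f(X_3)\bigr)^2\ \ge\ \frac N6\,\E f(X_1)^2=\frac16\|\bz_I\|_2^2 .
\]
Since $\bz$ is constant on $R$ and $|R|\ge2$, we also have $\|\bP_2\bz_R\|_2\le\frac13\|\bz_R\|_2$. As $\sqrt{5/6}<0.92$, it follows that
\begin{equation}\label{contract}
\|\bP_2\bP_1\bh\|_2\le0.92\,\|\bh\|_2\qquad\mbox{for all }\bh\perp\bu .
\end{equation}

Write $\bx=\alpha\bu+\bh_0$, and apply \eqref{step} first with $L_1$ and then with $L_2$. Without increasing $\Omega$, we arrive at $\alpha\bu+\bh_1$, where
\[
\bh_1=\bP_2\bP_1\bh_0+\bP_2\bd+\bd',\qquad\bd\perp L_1,\qquad\bd'\perp L_2 .
\]
All three terms are orthogonal to $\bu$, so the coefficient $\alpha$ is preserved exactly. Moreover, $\|\bd\|_2\le\eta\|\bx\|_2$ and $\|\bd'\|_2\le\eta(1+\eta)\|\bx\|_2$. By \eqref{contract},
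\[
\|\bh_1\|_2\le0.92\,\|\bh_0\|_2+3\eta\bigl(|\alpha|+\|\bh_0\|_2\bigr)\le0.95\,\|\bh_0\|_2+3\eta|\alpha| .
\]
Iterating yields a bounded sequence with $\limsup_k\|\bh_k\|_2\le60\eta|\alpha|$. Since $\Omega$ is continuous, any limit point has the required properties.
\end{proof}

\subsubsection{A Slowly Turning Sequence of Profiles}

\begin{lemma}\label{lem:near}
Let $\bu=\bu^{K,M}$ and $\bu'=\bu^{K',M'}$ be profiles such that either
\[
\mbox{\rm(a)}\ \ K'=K+1,\ M'=M,\qquad\mbox{or}\qquad\mbox{\rm(b)}\ \ K'=K,\ M\le M'\le(1+1/K)M .
\]
Then the angle between $\bu$ and $\bu'$ is acute, and its sine is at most $5/K$.
\end{lemma}

\begin{proof}
For integers $l\ge1$, let
\[
U(l)=\#\{i:u_i\ge l\}=3M\sum_{j=l}^{2K}(2K+1-j),\qquad
V(l)=\#\{i:u_i\le-l\}=3M\sum_{j=l}^{K}(2K+1+j),
\]
and define $U',V'$ in the same way for $\bu'$. We claim that
\begin{equation}\label{counts}
U'(l+3)\le U(l)\le U'(l),\qquad V'(l+3)\le V(l)\le V'(l).
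\end{equation}
The inequalities $U\le U'$ and $V\le V'$ hold term by term. In proving $V'(l+3)\le V(l)$ we may assume $l+2\le K$, since otherwise the left side is zero.

In case (a), we have $U'(l+2)=U(l)$. Also $V'(l+3)=3M\sum_{j=l+2}^K(2K+4+j)$, so
\[
V(l)-V'(l+3)=3M\bigl[(2K+1+l)+(2K+2+l)-3(K-l-1)\bigr]\ge0 .
\]
In case (b), the sum $U(l+2)$ has at most $2K$ terms, none larger than either of the first two terms of $U(l)$. Hence $U(l+2)/K\le U(l)-U(l+2)$. Similarly, $V(l+2)/K\le3M(3K+1)\le V(l)-V(l+2)$. Thus $U'(l+2)\le U(l)$ and $V'(l+2)\le V(l)$, and \eqref{counts} is proved.

Both vectors are sorted, so $u_i\ge l$ exactly when $i\le U(l)$, and $u_i\le-l$ exactly when $i>p-V(l)$; likewise for $\bu'$. By \eqref{counts}, the support of $\bu$ is contained in that of $\bu'$, and $|u_i-u_i'|\le3$ for all $i$. With \eqref{norms}, this gives $\|\bu-\bu'\|_2\le3\sqrt{N'}\le(5/K)\|\bu'\|_2$, which implies the lemma.
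\end{proof}

\begin{lemma}\label{lem:spread}
Let $\Omega$ be as in Theorem~\ref{thm:lower}, and let $p$ exceed a suitable absolute constant. Let $\bu_0$ be the normalized profile with $K=M=10$. There is a unit vector $\bu_*$, depending only on $p$ and $s$, with $\|\bu_*\|_\infty\le4/\sqrt p$ and the following property. For every diagonal sign matrix $\bm D$ and every $\bx$ with $\alpha_0:=\langle\bx,\bm D\bu_0\rangle>0$, there are $\alpha$ and $\bh$ such that
\[
\Omega(\alpha\bm D\bu_*+\bh)\le\Omega(\bx),\qquad\|\bh\|_2\le\frac\alpha{20},\qquad\alpha\ge e^{-312}\,p^{-3000(\eta+1/\sqrt s)}\,\alpha_0 .
\]
\end{lemma}

\begin{proof}
Let $K_*=\lfloor\min\{\sqrt{s/6},\log p\}\rfloor\ge10$. Move the pair $(K,M)$ along
\[
(10,10),\ (10,11),\ (11,11),\ (11,12),\ \dots,\ (K_*,K_*).
\]
These are valid profiles, since $N=O(\log^3p)$. From then on, keep $K=K_*$ and replace $M$ by $M+\lfloor M/K_*\rfloor$ for as long as $N\le p-2$. Each step of this second phase multiplies $M$ by a factor between $1+1/(2K_*)$ and $1+1/K_*$. The phase therefore has at most $3K_*\log p$ steps and ends with $N\ge p/2$. Let $\bu_0,\bu_1,\dots,\bu_T=\bu_*$ be the normalized profiles. By \eqref{norms}, $\|\bu_*\|_\infty\le\sqrt{8/N}\le4/\sqrt p$.

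Starting from $\bx$, apply Lemma~\ref{lem:align} successively with $\bm D\bu_0,\dots,\bm D\bu_T$. This produces vectors $\bx_t=\alpha_t\bm D\bu_t+\bh_t$ with $\Omega(\bx_t)\le\Omega(\bx)$, $\bh_t\perp\bm D\bu_t$, and $\|\bh_t\|_2\le60\eta|\alpha_t|\le|\alpha_t|/20$. Let $K_t$ be the first parameter of $\bu_t$, and let $\varphi_t$ be the angle between $\bu_t$ and $\bu_{t+1}$. If $\alpha_t>0$, Lemma~\ref{lem:near} gives
\[
\alpha_{t+1}=\langle\bx_t,\bm D\bu_{t+1}\rangle\ \ge\ \alpha_t(\cos\varphi_t-60\eta\sin\varphi_t)\ \ge\ \alpha_t(1-z_t),\qquad z_t:=\frac{25}{K_t^2}+\frac{300\eta}{K_t}.
\]
Since $z_t\le1/2$, all $\alpha_t$ are positive and $\alpha_T\ge\alpha_0\exp(-2\sum_tz_t)$. The first phase contributes at most $6+600\eta\log p$ to the sum, and the second at most $(75/K_*+900\eta)\log p$. Finally, $1/K_*\le5/\sqrt s+2/\log p$, so
\[
\sum_tz_t\ \le\ 156+\bigl(1500\eta+375/\sqrt s\bigr)\log p . \qedhere
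\]
\end{proof}

\subsubsection{Estimation with Independent Variables}
We record two standard facts, which are used again in Section~\ref{sec:tuned}. First, suppose that $\xh\ne\bm 0$ minimizes a convex regularizer over $\{\bx:\bA\bx=\bA\xh\}$. Then some subgradient of $\Omega$ at $\xh$ lies in the row space of $\bA$. It is nonzero, because $\xh$ is not a global minimizer. After rescaling, we obtain a unit vector $\bv\in\R^n$ such that $\bg=\bA^T\bv$ satisfies
\begin{equation}\label{kkt}
\langle\bg,\bx\rangle\le\langle\bg,\xh\rangle\qquad\mbox{whenever}\qquad\Omega(\bx)\le\Omega(\xh).
\end{equation}
The second fact is the following.

\begin{lemma}\label{lem:gauss}
Let $\bG$ be a standard Gaussian $n\times m$ matrix, let $\bd\in\R^m$ be a unit vector, and let $t>0$. Each of the following holds with probability at least $1-e^{-t^2/2}$, simultaneously for all unit vectors $\bv\in\R^n$:
\[
\|\bG^T\bv\|_2\le\sqrt m+\sqrt n+t,\qquad\qquad\sum_{i=1}^m|d_i|\,|(\bG^T\bv)_i|\ \ge\ \sqrt{2/\pi}\,\|\bd\|_1-2\sqrt n-t .
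\]
\end{lemma}

\begin{proof}
The first inequality is the usual operator norm bound \cite{Ver}. For the second, let $Z$ be the supremum over $\bv$ of $\sqrt{2/\pi}\|\bd\|_1-\sum_i|d_i|\,|(\bG^T\bv)_i|$. Symmetrization and contraction \cite{LT} give $\E Z\le2\,\E\|\bG\bd\|_2\le2\sqrt n$. By the Cauchy--Schwarz inequality, $Z$ is $1$-Lipschitz in $\bG$ for the Frobenius norm. Gaussian concentration finishes the proof.
\end{proof}

\begin{proof} (Theorem~\ref{thm:lower})
Let $\bu_0$ and $\bu_*$ be as in Lemma~\ref{lem:spread}. Then $\|\bu_*\|_1\ge1/\|\bu_*\|_\infty\ge\sqrt p/4$. Apply Lemma~\ref{lem:gauss} with $\bd=\bu_*$ and $t=\sqrt n$. If $\kappa_0$ is large enough, then with probability at least $1-2e^{-n/2}$, every $\bg=\bA^T\bv$ with $\|\bv\|_2=1$ satisfies
\begin{equation}\label{event}
\|\bg\|_2\le1.1\sqrt p,\qquad\sum_i|u_{*,i}|\,|g_i|\ge0.19\sqrt p .
\end{equation}
The rest of the argument is deterministic.

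Let $\xh$ solve \eqref{prog}, with $\widehat x_1\ne0$, and take $\bg$ from \eqref{kkt}. The support $I_0$ of $\bu_0$ has bounded size, and $u_{0,1}$ is a positive absolute constant. Choose signs $D_{ii}$ such that $D_{ii}u_{0,i}\widehat x_i\ge0$ for $i\in I_0$, and $D_{ii}u_{*,i}g_i\ge0$ for $i\notin I_0$. Then $\alpha_0=\langle\xh,\bm D\bu_0\rangle\ge u_{0,1}|\widehat x_1|$. For large $p$, \eqref{event} gives
\[
\langle\bg,\bm D\bu_*\rangle\ \ge\ 0.19\sqrt p-2\sqrt{|I_0|}\,\|\bu_*\|_\infty\|\bg\|_2\ \ge\ 0.18\sqrt p .
\]
Apply Lemma~\ref{lem:spread} to $\bx=\xh$, and insert the resulting vector in \eqref{kkt}:
\[
\|\by\|_2\ \ge\ \langle\bv,\by\rangle=\langle\bg,\xh\rangle\ \ge\ \langle\bg,\alpha\bm D\bu_*+\bh\rangle\ \ge\ \Bigl(0.18-\frac{1.1}{20}\Bigr)\alpha\sqrt p=\frac{\alpha\sqrt p}8 .
\]
The lower bound on $\alpha$ in Lemma~\ref{lem:spread} now yields \eqref{deloc}.
\end{proof}

\section{Upper Bounds for Triple Designs}\label{sec:upper}
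\subsection{Main Results}
In this section, $\bC$ is a triple design, $L=L(\bC)$, and $\xs$ is $s$-admissible. We write $S$ for the union of the clusters on which $\xs$ is nonzero. The first theorem shows that an $\ell_r$ norm, with $r$ slightly below $2$, matches the lower bound.

\begin{theorem}\label{thm:lr}
Let $n=p^{1-\beta}$ with $\beta\le1/32$. Assume that $p/n\ge\max\{\log p,\,48^2\}$ and $s\le\min\{n/32,\,p^{1/4}\}$. Let $\Omega=\|\cdot\|_r$ with $r=2-8\beta$. Then, with probability at least $1-e^{-n/10}$, the unique solution of \eqref{prog} satisfies
\[
\|\xh-\xs\|_2\le65\,\beta\,\|\xs\|_2 .
\]
\end{theorem}

\begin{proof} (Theorem~\ref{preview} (ii), upper bound)
If $\beta>1/32$, take $\Omega=\|\cdot\|_2$. Then $\xh$ is an orthogonal projection of $\xs$, and $\err(\Omega)\le1\le32\beta$. Otherwise, use Theorem~\ref{thm:lr}. On the exceptional event we still have $\|\xh\|_2\le\|\xh\|_r\le\|\xs\|_r\le\sqrt p\,\|\xs\|_2$. This event adds at most $(1+\sqrt p)e^{-n/10}\le\beta$ to the expected relative error, since $n\ge\kappa\log p$.
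\end{proof}

The second theorem is a routine sharpening of the analysis in \cite{FN14} for noiseless data. We include it as the benchmark for \eqref{rate}.

\begin{theorem}\label{thm:owl}
Let $\Omega=\Omega_{\bm w}$, with strictly decreasing weights and $w_1\le2w_p$, and let $n>256\,s\log(2p)$. With probability at least $1-e^{-n/10}$, every solution of \eqref{prog} satisfies $\bP_L\xh=\xs$. If $\bC$ is a pair design, then $\xh=\xs$ on the same event.
\end{theorem}

The projection $\bP_L$ can be computed from $\bA$ in polynomial time. Indeed, $\ker\bC$ is spanned by relations among at most three columns, and for $n\ge3$ the matrices $\bA$ and $\bC$ almost surely have the same such relations.

\subsection{Proofs of Theorems~\ref{thm:lr} and~\ref{thm:owl}}
Both proofs use a bound on the kernel of $\bA$. We write $r'$ for the exponent conjugate to $r$.

\begin{lemma}\label{lem:ker}
Let $1\le r\le2$ and $n\ge32s$. Let $W\ge\E\|\bC^T\bg\|_{r'}$, where $\bg\in\R^q$ is standard Gaussian. With probability at least $1-e^{-n/10}$, every $\bh\in\ker\bA$ satisfies $\|\bC\bh\|_2\le4W\|\bh_{S^c}\|_r/\sqrt n$.
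\end{lemma}

\begin{proof}
Let $T=\{\bC\bh:\ \|\bC\bh\|_2=1,\ \|\bh_{S^c}\|_r\le\sqrt n/(4W)\}$. It suffices to show that $\ker\bB$ misses $T$. For $\bh$ as in the definition of $T$, the vector $\bC\bh_S$ lies in a fixed subspace of dimension at most $2s$. It has norm at most $1$, because it is orthogonal to $\bC\bh_{S^c}$. Hence
\[
\omega(T):=\E\sup_{\bz\in T}\langle\bg,\bz\rangle\le\sqrt{2s}+\sqrt n/4\le\sqrt n/2 .
\]
Gordon's inequality \cite{Gordon,CRPW} states that $\E\inf_{\bz\in T}\|\bB\bz\|_2\ge n/\sqrt{n+1}-\omega(T)$ for any subset $T$ of the unit sphere. The right side is at least $0.48\sqrt n$. The infimum is $1$-Lipschitz in $\bB$, so it vanishes with probability at most $e^{-0.48^2n/2}\le e^{-n/10}$.
\end{proof}

The next lemma shows that $\ell_r$ minimizers nearly inherit the relations of $\bC$, whatever the sizes of the clusters.

\begin{lemma}\label{lem:psi}
Let $r=2-\theta$ with $0\le\theta\le1/4$, and let $\psi(t)=\sign(t)|t|^{r-1}$ act componentwise. If $\psi(\bx)\in L$, then $\|\bx\|_2\le2\|\bP_L\bx\|_2$ and $\|\bx-\bP_L\bx\|_2\le4\theta\|\bP_L\bx\|_2$.
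\end{lemma}

\begin{proof}
On a rank-one cluster $G$, we have $\bx_G\in L$. On a rank-two cluster $G$, the vector $\bx$ takes the value $\pm\xi_t$ at the columns $\pm\bff_t$, where $\psi(\xi_1)+\psi(\xi_2)+\psi(\xi_3)=0$. Suppose that $\xi_1$ has the largest magnitude. For $0<t\le1$,
\[
0\le t^{r-1}-t=t^{r-1}(1-t^\theta)\le\theta\,t^{r-1}\log(1/t)\le\frac\theta{e(r-1)}\le\theta .
\]
By homogeneity, this gives $|\xi_1+\xi_2+\xi_3|\le2\theta|\xi_1|$. Replacing $\xi_1$ by $-\xi_2-\xi_3$ thus moves $\bx_G$ into $L$, by a distance of at most $2\theta\|\bx_G\|_2$. Summing over clusters, $\|\bx-\bP_L\bx\|_2\le2\theta\|\bx\|_2\le\frac12\|\bx\|_2$. Both claims follow.
\end{proof}

\begin{proof} (Theorem~\ref{thm:lr})
Assume $\|\xs\|_2=1$, and set $\theta=8\beta$. The components of $\bC^T\bg$ are ${\cal N}(0,1)$, and $r'\le4$. Hence $\E\|\bC^T\bg\|_{r'}\le2p^{1/r'}\le2p^{1/2-\theta/4}$. On the event of Lemma~\ref{lem:ker},
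\begin{equation}\label{gam}
\|\bC\bh\|_2\le\gamma\,\|\bh_{S^c}\|_r\quad\mbox{for all }\bh\in\ker\bA,\qquad\gamma:=8(n/p)^{3/2}.
\end{equation}

Let $\bx^\circ$ minimize $\|\bx\|_r$ subject to $\bC\bx=\bC\xs$. This problem splits over the clusters, so $\bx^\circ$ is supported on $S$. By optimality, $\psi(\bx^\circ)=\bC^T\bz$ for some $\bz$ in the column space of $\bC$. Since $\bP_L\bx^\circ=\xs$, Lemma~\ref{lem:psi} gives $\|\bx^\circ\|_2\le2$. In the plane of a rank-two cluster, $\frac23\sum_t\bff_t\bff_t^T$ is the identity. The component of $\bz$ in the span of any cluster $G$ therefore has squared norm at most $2\|\bx_G^\circ\|_\infty^{2(1-\theta)}$. By H\"older's inequality,
\[
\|\bz\|_2^2\le2\sum_{G\subset S}\|\bx_G^\circ\|_2^{2(1-\theta)}\le8s^\theta\le8p^{2\beta}=8(p/n)^2 .
\]

Let $\bh=\xh-\bx^\circ\in\ker\bA$. By the optimality of $\xh$ and the convexity of $|t|^r$,
\[
\|\bx^\circ\|_r^r\ \ge\ \|\xh\|_r^r\ \ge\ \|\bx^\circ\|_r^r+r\langle\bz,\bC\bh\rangle+\|\bh_{S^c}\|_r^r .
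\]
Together with \eqref{gam}, this yields
\[
\|\bh_{S^c}\|_r^r\le6(p/n)\,\gamma\,\|\bh_{S^c}\|_r=48\sqrt{n/p}\;\|\bh_{S^c}\|_r\le\|\bh_{S^c}\|_r .
\]
Thus $\|\bh_{S^c}\|_r\le1$ and $\|\bC\bh\|_2\le\gamma$. The nonzero singular values of $\bC$ are at least $1$, so
\[
\|\bP_L\xh-\xs\|_2=\|\bP_L\bh\|_2\le\gamma\le n/p\le1/\log p\le\beta .
\]
Finally, $\psi(\xh)$ lies in the row space of $\bA$, which is contained in $L$. Lemma~\ref{lem:psi} gives $\|\xh-\bP_L\xh\|_2\le4\theta(1+\beta)\le64\beta$, and the theorem follows.
\end{proof}

\begin{proof} (Theorem~\ref{thm:owl})
Let $\bh=\xh-\xs$. A vector $\bz$ in the plane of a rank-two cluster equals $\frac23\sum_t\langle\bz,\bff_t\rangle\bff_t$, and these coefficients have $\ell_1$ norm at most $\sqrt2\|\bz\|_2$. Hence $\bC\bh_S=\bC\bd$ for some $\bd$ with $\|\bd\|_1\le\sqrt{2s}\,\|\bC\bh\|_2$. The vector $\xh_S-\bd$ is feasible. Since $\Omega_{\bm w}$ is the maximum over all assignments of weights to coordinates,
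\[
\Omega_{\bm w}(\xh_S)+w_p\|\bh_{S^c}\|_1\le\Omega_{\bm w}(\xh)\le\Omega_{\bm w}(\xh_S-\bd)\le\Omega_{\bm w}(\xh_S)+w_1\|\bd\|_1 .
\]
Thus $\|\bh_{S^c}\|_1\le2\sqrt{2s}\,\|\bC\bh\|_2$. Lemma~\ref{lem:ker}, with $r=1$ and $W=\sqrt{2\log(2p)}$, gives
\[
\|\bC\bh\|_2\le16\sqrt{s\log(2p)/n}\;\|\bC\bh\|_2 .
\]
This forces $\bC\bh=\bm 0$, that is, $\bP_L\xh=\xs$. For pair designs, $\xh\in L$ by \cite[Theorem 1.1 (i)]{FN14}, which states that $\ba_i=\pm\ba_j$ implies $\widehat x_i=\pm\widehat x_j$ when the weights are strictly decreasing.
\end{proof}

\section{Data-Driven Tuning and General Relations}\label{sec:tuned}
\subsection{Introduction}
The argument of Section~\ref{sec:lower} tests one regularizer on many designs. In practice the regularizer is tuned after seeing the data, and linear relations may hold only approximately. In this section we construct a single instance that is hard for all {\it symmetric} convex regularizers at once, that is, for those invariant under permutations and sign changes of the coordinates. The class includes all OWL norms, all $\ell_r$ norms, and the elastic net.

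Let $\bff_0,\dots,\bff_k$, with $k\ge2$, be linearly dependent unit vectors, any $k$ of which are independent. Label as $\bff_0$ a vector whose coefficient in the relation has the smallest magnitude. After sign changes, which do not affect symmetric regularizers, the relation reads
\begin{equation}\label{rel}
\bff_0=\sum_{i=1}^k\lambda_i\bff_i,\qquad\lambda_i\ge1,\qquad\lambda:=\sum_{i=1}^k\lambda_i\ge k .
\end{equation}
We consider matrices $\bC$ with mutually orthogonal clusters, each of which is either a single unit column or consists of copies of $(\bff_0,\dots,\bff_k)$, up to an isometry. The design is
\[
\bA=\bB\bC+\delta\,\bm\Xi,
\]
where $\bm\Xi$ is an independent standard Gaussian $n\times p$ matrix. For $\delta>0$, the covariance $\bC^T\bC+\delta^2\bm I$ is nonsingular, so every signal is identifiable.

\begin{example}
Let $\bff^-,\bff,\bff^+$ be planar unit vectors at angles $-\varphi,0,\varphi$, with $0<\varphi\le\pi/3$. Then $\bff^+=2\cos\varphi\,\bff+(-\bff^-)$, so $\lambda\le3$. The correlations among these three vectors can be arbitrarily close to $1$.
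\end{example}

\subsection{Main Result}
Call $\xh$ {\it attainable} if it minimizes some symmetric convex regularizer over $\{\bx:\bA\bx=\bA\xh\}$. Every solution of a penalized or constrained program with such a regularizer is attainable, provided that the loss depends on $\bx$ only through $\bA\bx$. This is true for any response $\by$, even if the regularizer is chosen with knowledge of $\bA$, $\by$, and $\xs$.

\begin{theorem}\label{thm:tuned}
Fix a relation \eqref{rel} and $0<\beta<1$, and let $p\ge p_0(\lambda,\beta)$. There are a matrix $\bC$ as above and a signal $\xs\in L(\bC)$, supported on at most $\log p$ clusters, with the following property. If $n\le p^{1-\beta}$ and $0\le\delta\le1/20$, then with probability at least $1-4e^{-n/2}$, every attainable $\xh$ satisfies
\[
\|\xh-\xs\|_2\ \ge\ \frac{\beta^{3/2}}{100\,\lambda}\,\|\xs\|_2 .
\]
\end{theorem}

Vanishing relative error thus requires $p^{1-o(1)}$ measurements. Among minimal linear relations between variables of equal variance, the relations $\ba_i=\pm\ba_j$ of \cite{FN14} are the only ones that symmetric convex regularization handles with $O(s\log p)$ measurements. We do not claim that the exponent $3/2$ is optimal.

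\subsection{Proof of Theorem~\ref{thm:tuned}}
A subgradient of a symmetric regularizer is ordered in the same way as the estimate, and it nearly obeys the relations among the columns. We choose the signal so that these two facts force the subgradient to shrink by a factor $\lambda$ from each cluster to the next. It eventually falls below its level on the irrelevant variables.

\begin{proof}
{\it The instance.} Set
\[
\theta=\frac\beta{10},\qquad\Lambda=\lambda\,\frac{1+\theta}{1-\theta},\qquad t_j=\Lambda^{-j},\qquad m_j=\lceil\Lambda^{2j}\rceil .
\]
Let $J$ be the largest integer with $\Lambda^{J-1}\le\sqrt p/\log p$. For $j=0,\dots,J-1$, cluster $j$ consists of $m_j$ copies of $(\bff_0,\dots,\bff_k)$, and $\xs$ equals $t_j(\lambda,1,\dots,1)$ on each copy. All remaining columns are singleton clusters on which $\xs$ vanishes. By \eqref{rel}, $\xs\in L(\bC)$. For large $p$, we have $J\le\log p$, and there are $m\ge p/2$ singletons. Since $1\le m_jt_j^2\le2$,
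\begin{equation}\label{energy}
\|\xs\|_2^2\le4\lambda^2J .
\end{equation}

{\it The random events.} For a copy with columns $\ba_0,\dots,\ba_k$, we have $\ba_0-\sum_i\lambda_i\ba_i=\delta\bm\zeta$, where $\bm\zeta$ is the same combination of columns of $\bm\Xi$. The vectors $\bm\zeta$ are independent across copies, with i.i.d.\ centered Gaussian entries of variance $1+\sum_i\lambda_i^2\le\lambda^2$. For large $p$, with probability at least $1-4e^{-n/2}$, the following hold for all unit vectors $\bv$, with $\bg=\bA^T\bv$:
\begin{description}
\item[a)] $\|\bg\|_\infty\le6\sqrt{n\log p}$;
\item[b)] in each cluster $j$, at least three quarters of the copies have $|\langle\bm\zeta,\bv\rangle|\le4\lambda(1+\sqrt n\,\lambda^{-j})$;
\item[c)] at least $p/50$ singletons have $|g_i|\ge1/2$.
\end{description}
For a), a union bound gives $\max_i\|\ba_i\|_2\le2(\sqrt n+\sqrt{n+2\log p})$, except with probability $e^{-n/2}$. For b), Lemma~\ref{lem:gauss} with $t^2=m_j+n$ bounds the sum of $\langle\bm\zeta,\bv\rangle^2$ over cluster $j$ by $4\lambda^2(\sqrt{m_j}+\sqrt n)^2$. We then use Markov's inequality and $m_j\ge\lambda^{2j}\ge4^j$. The failure probabilities sum to at most $e^{-n/2}$. For c), apply Lemma~\ref{lem:gauss} to the matrix $\bG$ of singleton columns divided by $\sqrt{1+\delta^2}$, with $t=\sqrt n$ and constant $\bd$. Except with probability $2e^{-n/2}$, we get $\|\bG^T\bv\|_1\ge\frac34m$ and $\|\bG^T\bv\|_2\le\frac54\sqrt m$. By the Cauchy--Schwarz inequality, at least $m/25$ entries of $\bG^T\bv$ then have magnitude at least $1/2$.

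{\it The order of the subgradient.} Assume a)--c). Suppose that an attainable $\xh$ satisfies
\begin{equation}\label{close}
\|\xh-\xs\|_2\le\frac{\theta^{3/2}}{3\lambda}\|\xs\|_2 .
\end{equation}
Since $\theta^{3/2}/3>\beta^{3/2}/100$, it suffices to derive a contradiction. As $\xh\ne\bm 0$, we may take $\bg$ from \eqref{kkt}. Applying \eqref{kkt} to sign changes and signed transpositions of $\xh$ shows that
\begin{equation}\label{order}
g_i\,\widehat x_i\ge0,\qquad\mbox{and}\qquad|g_i|\ge|g_l|\ \mbox{ whenever }\ |\widehat x_i|>|\widehat x_l| .
\end{equation}
For $-1\le j\le J-1$, define
\[
\tau_j=(1-\theta)\Lambda^{-j},\qquad\phi_j=\max\{|g_i|:\ |\widehat x_i|\le\tau_j\},
\]
where an empty maximum is zero. Clearly $\phi_j\le\phi_{j-1}$.

Call a copy in cluster $j$ {\it accurate} if $|\widehat x_i-x_i^\star|<\theta t_j$ on all its coordinates. Call the cluster {\it good} if at least half of its copies are accurate. Each of the other clusters contributes at least $\theta^2/2$ to $\|\xh-\xs\|_2^2$. By \eqref{energy} and \eqref{close}, their number $b$ is at most $\theta J$.

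A good cluster $j$ contains an accurate copy that satisfies the bound in b). Label its coordinates $0,\dots,k$. For $1\le i\le k$ we have $\widehat x_i>\tau_j$, so $g_i\ge\phi_j$ by \eqref{order}. Also $|\widehat x_0|\le\lambda(1+\theta)t_j=\tau_{j-1}$, so $g_0\le\phi_{j-1}$. Since $\sum_i\lambda_ig_i=g_0-\delta\langle\bm\zeta,\bv\rangle$, every good cluster satisfies
\[
\phi_j\ \le\ \frac{\phi_{j-1}}\lambda+4\delta\bigl(1+\sqrt n\,\lambda^{-j}\bigr).
\]
At least $J-1-j-b$ good clusters follow cluster $j$. Iterating, and using a) and $\lambda\ge2$, we obtain
\begin{equation}\label{phi}
\phi_{J-1}\ \le\ 8\delta+\bigl(6\sqrt{\log p}+\lambda J\bigr)\sqrt n\,\lambda^{b-J}.
\end{equation}

{\it The contradiction.} As $\theta\le1/10$ and $\lambda\ge2$, we have $\Lambda\le\lambda^{1+4\theta}$. Hence
\[
\lambda^{J-b}\ \ge\ \Lambda^{(1-5\theta)J}\ \ge\ p^{1/2-\beta/4}/\log p ,
\]
and $\sqrt n\,\lambda^{b-J}\le p^{-\beta/4}\log p$. Since $8\delta\le2/5$, inequality \eqref{phi} gives $\phi_{J-1}<1/2$ for large $p$. Each singleton in c) must then have $|\widehat x_i|>\tau_{J-1}\ge0.9\log p/\sqrt p$. Consequently, for large $p$,
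\[
\|\xh-\xs\|_2^2\ \ge\ \frac{0.81}{50}\log^2p\ >\ 4\lambda^2\log p\ \ge\ \|\xs\|_2^2 ,
\]
which contradicts \eqref{close}.
\end{proof}

\section{Conclusion}
OWL regularization groups identical variables at no cost in measurements, and we have shown that this property is special to pairs. Once clusters may contain three variables that sum to zero, exact grouping by a convex regularizer costs order $p$ measurements. The best worst-case relative error is then of order $\log(p/n)/\log p$, and an $\ell_r$ norm attains it. Tuning a symmetric regularizer does not remove the obstruction, whereas one projection computed from the design does. Our hard instances use large clusters; the optimal error as a function of the largest cluster size remains open.

\begin{thebibliography}{99}\small
\bibitem{AMP} A.~Argyriou, C.~Micchelli, and M.~Pontil. When is there a representer theorem? Vector versus matrix regularizers. {\it J. Mach. Learn. Res.}, 10:2507--2529, 2009.
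\bibitem{Bellec} P.~Bellec. The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230, 2018.
\bibitem{slope} M.~Bogdan, E.~van den Berg, C.~Sabatti, W.~Su, and E.~Cand\`es. SLOPE---adaptive variable selection via convex optimization. {\it Ann. Appl. Stat.}, 9:1103--1140, 2015.
\bibitem{pattern} M.~Bogdan, X.~Dupuis, P.~Graczyk, B.~Ko{\l}odziejek, T.~Skalski, P.~Tardivel, and M.~Wilczy\'nski. Pattern recovery by SLOPE. arXiv:2203.12086, 2022.
\bibitem{BR} H.~Bondell and B.~Reich. Simultaneous regression shrinkage, variable selection, and supervised clustering of predictors with OSCAR. {\it Biometrics}, 64:115--123, 2008.
\bibitem{BRGZ} P.~B\"uhlmann, P.~R\"utimann, S.~van de Geer, and C.-H.~Zhang. Correlated variables in regression: clustering and sparse estimation. {\it J. Statist. Plann. Inference}, 143:1835--1858, 2013.
\bibitem{Caputo} P.~Caputo. On the spectral gap of the Kac walk and other binary collision processes. {\it ALEA}, 4:205--222, 2008.
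\bibitem{CCL} E.~Carlen, M.~Carvalho, and M.~Loss. Determination of the spectral gap for Kac's master equation and related stochastic evolution. {\it Acta Math.}, 191:1--54, 2003.
\bibitem{CM} M.~Celentano and A.~Montanari. Fundamental barriers to high-dimensional regression with convex penalties. arXiv:1903.10603, 2019.
\bibitem{CRPW} V.~Chandrasekaran, B.~Recht, P.~Parrilo, and A.~Willsky. The convex geometry of linear inverse problems. {\it Found. Comput. Math.}, 12:805--849, 2012.
\bibitem{DS} F.~Dinuzzo and B.~Sch\"olkopf. The representer theorem for Hilbert spaces: a necessary and sufficient condition. arXiv:1205.1928, 2012.
\bibitem{FN14} M.~Figueiredo and R.~Nowak. Sparse estimation with strongly correlated variables using ordered weighted $\ell_1$ regularization. arXiv:1409.4005, 2014.
\bibitem{FN16} M.~Figueiredo and R.~Nowak. Ordered weighted $\ell_1$ regularized regression with strongly correlated covariates: theoretical aspects. In {\it AISTATS}, PMLR 51:930--938, 2016.
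\bibitem{Gordon} Y.~Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. In {\it Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1317, pages 84--106. Springer, 1988.
\bibitem{trace} E.~Grave, G.~Obozinski, and F.~Bach. Trace Lasso: a trace norm regularization for correlated designs. In {\it NIPS}, 2011.
\bibitem{KKMR} J.~Kelner, F.~Koehler, R.~Meka, and D.~Rohatgi. On the power of preconditioning in sparse linear regression. In {\it FOCS}, 2021.
\bibitem{latents} J.~Kelner, F.~Koehler, R.~Meka, and D.~Rohatgi. Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. arXiv:2402.15409, 2024.
\bibitem{LT} M.~Ledoux and M.~Talagrand. {\it Probability in Banach Spaces}. Springer, 1991.
\bibitem{Ran} B.~Randrianantoanina. Contractive projections in nonatomic function spaces. {\it Proc. Amer. Math. Soc.}, 123:1747--1750, 1995.
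\bibitem{ST} U.~Schneider and P.~Tardivel. The geometry of uniqueness, sparsity and clustering in penalized estimation. arXiv:2004.09106, 2020.
\bibitem{TYR} B.~Tan, A.~Yang, and C.~Rush. Spectral dependence of convex regularization: fundamental limits under right-rotationally invariant designs. arXiv:2608.07432, 2026.
\bibitem{Ver} R.~Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027, 2010.
\bibitem{ZWJ} Y.~Zhang, M.~Wainwright, and M.~Jordan. Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. arXiv:1503.03188, 2015.
\bibitem{ZH} H.~Zou and T.~Hastie. Regularization and variable selection via the elastic net. {\it J. R. Stat. Soc. Ser. B}, 67:301--320, 2005.
\end{thebibliography}

\end{document}
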